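# A Lower Bound on the Error of Stable Reaching under Bearing Feedback for an Octopus Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a limit on the accuracy of the sensory feedback law that Wang et al. proposed for a planar octopus arm. The limit holds for a class of static bearing laws whose gain stays positive up to a sharp cut-off at the point closest to the target. The target lies in front of the base and strictly within reach. If the equilibrium miss distance is below a fixed fraction of that of the unactuated arm, then the linearized dynamics have a positive real eigenvalue. The fraction does not depend on gain, Young's modulus, density or damping. For analytic data and no quadratic drag, the instability is also proved for the nonlinear equations. The stability claimed for the original law therefore fails. A law with a fading gain and a bearing-rate term escapes the bound: its error is arbitrarily small, and nearby classical solutions converge at a rate independent of the gain.

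## I. Introduction

Wang, Halder, Gribkova, Gillette, Gazzola and Mehta [1] model an octopus arm as an elastic rod steered by its suckers. Each cross section applies a couple proportional to the sine of its bearing to the target. The part of the arm beyond the closest point, here called the *tail*, is passive.

Two analytical claims support this law. A large gain brings the equilibrium arbitrarily near a target within reach [1, Sec. IV-A]. The equilibrium is locally asymptotically stable [1, Sec. IV-B]. We ask how much accuracy is compatible with stability.

### A. Related work

**1) Feedback for soft arms:** The papers [2], [3] add neuromuscular and sensing models and report stability properties. Those extended models are not examined here. The stability argument of [1] rests on the energy shaping result of [4], which concerns constant muscle activations. Recent results for finite-dimensional soft robot models give local stability at large gain [5], [6]. They feed back the deviation from a prescribed configuration. We know of no earlier lower bound on the error of stable equilibria under bearing feedback.

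**2) Pursuit:** The equilibrium shapes in [1] are paths of a unicycle under the steering laws of [7], [8]. In guidance theory, homing loops with lag are known to lose stability near interception, because the sensitivity of the bearing grows like the inverse range [9]. The same factor drives our result. Here it enters through a spatial integral, and the feedback has no lag.

**3) Nonconservative rods:** Active rods often lose stability by flutter [10]. The instability found here is non-oscillatory, and no amount of damping removes it.

### B. Contributions

1) At high gain, bearing feedback is shown to give the arm a *negative* rotational compliance at the closest point. Its limit is computed exactly.

2) For the laws and targets of Sec. III, a linearly stable reaching equilibrium improves on the unactuated arm by at most a constant factor. Every positive gain, however small, has an open set of unstable targets.

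3) The limiting growth rate is identified. For analytic data and no quadratic drag, a solution of the nonlinear free boundary problem that leaves the equilibrium is constructed.

4) A law outside this class is given that combines arbitrary accuracy with exponential convergence of classical solutions.

Sec. II presents the model and Sec. III the class of laws. Sec. IV states the lower bound and Sec. V the modified law. Sec. VI concludes. Proofs are in the appendices.

## II. Model of the Arm

We use the inextensible, unshearable rod of [1], with arc length $s\in[0,L]$. Its centerline $\mathbf r$ satisfies $\mathbf r_s=\mathbf a=(\cos\theta,\sin\theta)$. The normal is $\mathbf b=(-\sin\theta,\cos\theta)$ and the curvature is $\kappa=\theta_s$. With muscle couple $u$ and total couple $m=EI\theta_s+u$, the dynamics are

$$
\begin{aligned}
\varrho A\,\mathbf r_{tt}&=\mathbf n_s-\zeta\mathbf r_t+\mathbf f^{\rm drag},\\
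\varrho I\,\theta_{tt}&=m_s+\mathbf n\cdot\mathbf b-\zeta\theta_t .
\end{aligned}\tag{1}
$$

The boundary conditions are $\mathbf r=0$, $\theta=0$ at $s=0$, and $\mathbf n=0$, $m=0$ at $s=L$.

The profiles $A(s)$ and $I(s)$ are smooth and positive on $[0,L]$. The *material parameters* $E>0$, $\varrho>0$ and $\zeta\ge0$ are constants. The drag satisfies $\mathbf f^{\rm drag}\cdot\mathbf r_t\le0$ and $|\mathbf f^{\rm drag}|\le C_d|\mathbf r_t|^2$, as in [1], so it does not enter the linearization. A prime denotes $\partial_s$.

## III. Bearing Feedback

### A. Sensory variables

Let the target be $(x^*,y^*)$, at distance $d$ from the base. The range $\rho$ and the bearing $\alpha$ are defined by

$$(x^*,y^*)-\mathbf r=q\,\mathbf a+p\,\mathbf b,\qquad q=\rho\cos\alpha,\quad p=\rho\sin\alpha .$$

With $\omega=\sin\alpha/\rho$, differentiation gives

$$\rho'=-\cos\alpha,\quad \alpha'=-\kappa+\omega,\quad p'=-\kappa q,\quad q'=-1+\kappa p.\tag{2}$$

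Let $\phi$ be a variation of $\theta$ with $\phi(0)=0$. Denote the induced first variations by $\tilde\alpha$ and $\tilde\rho$, and put $X=\rho\tilde\alpha$, $Y=\tilde\rho$. Linearizing (2) at any configuration with $\rho>0$ gives

$$X'=-\rho\phi'-\omega Y,\qquad Y'=\omega X,\qquad X(0)=Y(0)=0.\tag{3}$$

### B. A class of control laws

Let $\bar s(t)$ be the arc length of the point closest to the target. We study

$$u=-\mu EI(s)\,g(s,\alpha)\,\mathbb 1\{s\le\bar s(t)\},\qquad\mu>0.\tag{4}$$

The function $g$ is $C^2$ and odd in $\alpha$. For all $s\in[0,L]$ we assume

$$k(s):=g_\alpha(s,0)>0,\qquad g(s,\alpha)>0\quad(0<\alpha\le\pi/2).\tag{5}$$

Hence $g_-\sin\alpha\le g\le g_+\sin\alpha$ on $[0,\pi/2]$ for some constants $g_\pm>0$. The law of [1] is $g=\sin\alpha$. The class also contains linear, saturating and spatially weighted responses.

For a margin $\delta>0$, the targets considered are

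$$\mathcal T_\delta=\{(x^*,y^*):\ x^*\ge\delta,\ \ y^*\ne0,\ \ d\le L-\delta\}.$$

The unactuated arm misses such a target by $|y^*|$. By reflection, we take $y^*>0$ in all calculations.

## IV. Analysis

### A. Equilibrium and static response

At rest, $\mathbf n=0$ and $m=0$. Integrate $\theta'=\mu g(s,\alpha)$ from the base to the first point $\bar s$ at which $\alpha=\pi/2$, and continue straight. If there is no such point, put $\bar s=L$.

On $[0,\bar s]$, (2) gives $(\log p)'=\mu(g/\sin\alpha)\rho'$. Therefore

$$y^*e^{-\mu g_+(d-\rho)}\le p\le y^*e^{-\mu g_-(d-\rho)}.\tag{6}$$

In particular, $\rho$ and $\alpha$ stay positive, and $\bar s$ is the unique closest point. We call this configuration the *reaching equilibrium*. Write $\bar\rho=\rho(\bar s)$ for its miss distance and $\bar\kappa=\kappa(\bar s-)$.

Suppose $\bar s<L$ and $\bar\kappa\bar\rho<1$. Let $EIw$ be a variation of the total couple, with $w\in C[0,L]$. Let $\tau$ be the resulting shift of the closest point. Linearizing $\alpha(\bar s)=\pi/2$ gives $\tau=-X(\bar s-)/(1-\bar\kappa\bar\rho)$. Continuity of $\theta$ makes $\phi$ jump by $\bar\kappa\tau$. Thus

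$$
\phi'=w+\frac{\mu g_\alpha X}{\rho}\,\mathbb 1\{s<\bar s\},\qquad
\phi(\bar s+)-\phi(\bar s-)=-\frac{\bar\kappa X(\bar s-)}{1-\bar\kappa\bar\rho}.\tag{7}
$$

Equations (3) and (7) define the static response $\phi=\mathcal Sw$.

**Proposition 4.1 (negative compliance).** *Fix a law (4)–(5), a target in $\mathcal T_\delta$ and $w\in C[0,L]$. As $\mu\to\infty$,*

$$\frac1\mu\log\frac1{\bar\rho}\to\int_0^dk,\qquad(\mathcal Sw)(\bar s+)\to-\frac{\int_0^dk}{k(d)}\,w(d).$$

The proof is in Appendix I.

*Remark 1:* The sign has a simple interpretation. A counterclockwise load biases the heading to the left of the target. An arm that keeps homing with this bias curves clockwise. In the limit, the tail therefore turns against the couple applied to its root.

### B. Dynamics near the equilibrium

For a perturbation $e^{\lambda t}\phi(s)$, the displacement is $e^{\lambda t}\boldsymbol\xi$, where $\boldsymbol\xi=\int_0^s\phi\,\mathbf b$. Set

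$$\beta=\beta(\lambda)=(\varrho\lambda^2/E,\ \zeta\lambda/E),\qquad z_0=\beta_1A+\beta_2,\qquad z_1=\beta_1I+\beta_2 .$$

Integrating the linearization of (1) from the tip gives

$$
w+\mathcal N_\beta\mathcal Sw=0,\qquad
(\mathcal N_\beta\phi)(s)=\frac1{I(s)}\int_s^L\Big(z_1\phi+\mathbf b\cdot\int_\sigma^Lz_0\boldsymbol\xi\Big)d\sigma.\tag{8}
$$

Call the equilibrium *divergent* if $\bar s<L$, $\bar\kappa\bar\rho<1$, and (8) has a nonzero solution for some real $\lambda>0$.

**Proposition 4.2 (lower bound).** *Fix $L,A,I,\delta$ and a function $g$ as in (4)–(5). The following statements hold for all targets in $\mathcal T_\delta$, with constants independent of the material parameters.*

*(i) For each $\mu_0>0$ there is $\epsilon_0>0$ such that every reaching equilibrium with $\mu\ge\mu_0$ and $\bar\rho<\epsilon_0$ is divergent.*

*(ii) There is $c_0>0$ such that, at any gain, a reaching equilibrium that is not divergent satisfies*

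$$\bar\rho\ \ge\ c_0\,|y^*|.\tag{9}$$

*(iii) There is $\mu_*$ such that every reaching equilibrium with $\mu\ge\mu_*$ is divergent. At any fixed $\mu>0$, the equilibrium is divergent whenever $|y^*|$ is small enough.*

The unactuated arm has $\bar\rho=|y^*|$ and no growing mode, so (9) is sharp up to its constant.

To describe the growth rate, define the rotational impedance of the tail by

$$Z(\beta,d)=\frac1{I(d)}\min_{\psi\in H^1,\ \psi(d)=1}\int_d^L\Big[I\psi'^2+z_1\psi^2+z_0\Big(\int_d^s\psi\Big)^2\Big]ds.\tag{10}$$

**Proposition 4.3 (growth rate).** *Fix the arm, a law (4)–(5) and a target in $\mathcal T_\delta$. As $\mu\to\infty$, a real eigenvalue of (8) converges to the unique positive root of*

$$Z(\beta(\lambda),d)=k(d)\Big/\int_0^dk .$$

Both propositions are proved in Appendix II.

The cut-off in (4) is a moving discontinuity, so the usual principle of linearized instability does not apply directly. Appendix III proves the following instead.

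**Proposition 4.4 (nonlinear instability).** *Suppose that $A,I,g$ are real analytic and $\mathbf f^{\rm drag}=0$. For every divergent equilibrium, the system (1), (4) has a nonconstant weak solution on $t\le0$ that tends to the equilibrium as $t\to-\infty$. The angle $\theta$ is continuous and piecewise $C^2$, and $(\theta,\theta_t)$ converges in $H^1\times L^2$. In particular, the equilibrium is not Lyapunov stable in this norm.*

### C. Special case: the sine law

For $g=\sin\alpha$, the quantity $pe^{-\mu\rho}$ is constant on the actuated part. First integrals of this kind are familiar from beacon pursuit [8]. When $\bar s<L$, it gives

$$\bar\rho\,e^{-\mu\bar\rho}=|y^*|e^{-\mu d}.$$

Since $\alpha'(\bar s-)\ge0$, we have $\mu\bar\rho\le1$. The function $\rho e^{-\mu\rho}$ increases on $[0,1/\mu]$, so continuing the feedback past $\bar s$ never gives a smaller range. The reaching equilibrium is therefore the only equilibrium with a unique closest point.

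In this case the limiting condition is $Z=1/d$. It describes a passive tail pinned at the target by a torsional spring of stiffness $-EI(d)/d$. The tapered arm of [1] has polynomial profiles, so Proposition 4.4 applies to it when the quadratic drag is omitted.

*Remark 2:* The stability proof in [1] treats $u$ as the gradient of a stored energy with respect to curvature. The derivative of a gradient is symmetric. However, $\alpha(s)$ depends only on the curvature in $[0,s]$. On the actuated part, the derivative of $u$ is thus a nonzero Volterra integral operator, which is not symmetric.

## V. A Law That Escapes the Bound

Let $0<h<d<L$. The target may now lie in any direction. On $[0,h]$, take $\alpha$ to be the continuous branch of the bearing with $\alpha(0)\in(-\pi,\pi]$. Consider

$$u=-F(s)\,(\alpha+T\alpha_t),\qquad F(s)=\mu\,(h-s)_+^2 .\tag{11}$$

This law needs the local bearing, its rate, and a lower bound $h$ on the target's distance. Stars will denote equilibrium values of $\theta$ and $\alpha$. With $\phi=\theta-\theta^*$, define $\mathcal E=\mathcal K+\mathcal U+\mathcal M$, where

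$$\mathcal K=\tfrac12\!\int\!\big(\varrho A|\mathbf r_t|^2+\varrho I\theta_t^2\big),\quad\mathcal U=\tfrac12\!\int\! EI\phi_s^2,\quad\mathcal M=-\!\int\! F(\alpha-\alpha^*)\phi_s .$$

**Proposition 5.1.** *Let $\zeta>0$, with drag included.*

*(i) The system (1), (11) has a unique equilibrium. For a fixed arm, target and $h$, its miss distance is $O(e^{-c\mu})$ as $\mu\to\infty$, for some $c>0$.*

*(ii) The term $\mathcal M$ is nonnegative at every configuration. There is $C_0$, depending only on the arm and $C_d$, with the following property. If $T\ge C_0(1+\sqrt{\mathcal E(0)})$, then a classical ($C^2$) solution satisfies*

$$\mathcal E(t)\le3\,\mathcal E(0)\,e^{-2t/(3T)}$$

*on its interval of existence.*

The proof is in Appendix IV. The single choice $T=2C_0$ serves every gain and target when $\mathcal E(0)\le1$. Any other initial state is covered by a larger $T$.

*Remark 3:* Fading alone removes the positive eigenvalue. Take $T=0$ and pair the linearized equation with $\phi$. For $\lambda>0$ the rod terms are positive, and the feedback term is nonnegative by (A-7) below. Thus it is essential in Proposition 4.2 that the gain not vanish on the distal arm.

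## VI. Conclusion and Open Questions

Under the laws (4)–(5), a sufficiently accurate reaching equilibrium is unstable, and changing the material parameters cannot prevent this. Fading the feedback before the target and adding a rate term gives both accuracy and convergence.

The constants in Proposition 4.2 come from a compactness argument and are not explicit. The results do not say how far an unstable arm moves, and it may stay near the target. They do not cover the smoothed cut-off and muscle model used in the simulations of [1]. Existence of classical solutions under (11) is not addressed.

## Appendix I. Estimates at Accurate Equilibria

In this appendix and the next, consider a sequence of gains and targets in $\mathcal T_\delta$ with

$$\mu\ge\mu_0,\qquad y^*/\mu\to0.\tag{A-1}$$

After passing to a subsequence, either $\mu$ is bounded or $\mu\to\infty$. All statements hold far enough along the sequence. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $L,A,I,g,\delta,\mu_0$. Define

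$$\Omega(s)=\int_0^s\omega,\qquad\Lambda=\int_0^{\bar s}\frac{ds}\rho,\qquad\alpha_0=\alpha(0).$$

### A. Shape of the equilibrium

**Lemma 1.** *On $[0,\bar s]$ the following hold.*

*(a) $\bar s=d+o(1)$, $\mu\bar\rho\to0$, and $\rho\asymp\bar\rho+\bar s-s$.*

*(b) $\sin\alpha\le\alpha_0e^{-c\mu s}+C\bar\rho/\rho$.*

*(c) $\int_0^{\bar s}(\omega+\mu\sin\alpha)\le C$, and $\Omega(s)\le o(1)+C\bar\rho/\rho(s)$.*

*(d) $\Lambda\to\infty$ and $\log(2+\mu)=o(\Lambda)$. If $\mu\to\infty$, then*

$$\Lambda\sim\log(1/\bar\rho)\sim\mu\int_0^dk+\log(1/y^*).$$

*Proof. Step 1:* We have $\alpha_0\le Cy^*$ and $\cos\alpha_0\ge\delta/L$. Put $\rho_1=2/(\mu g_-)$. Let $s_1$ be the first point of $[0,\bar s]$ with $\rho\le\rho_1$, or $\bar s$ if there is none.

Before $s_1$, (2) gives $\alpha'\le-\frac12\mu g_-\sin\alpha$, so $\alpha\le\alpha_0e^{-c\mu s}$. Hence

$$s_1-d+\rho(s_1)=\int_0^{s_1}(1-\cos\alpha)\le C\alpha_0/\mu\to0.$$

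Thus $s_1<L$ and $\alpha(s_1)<\pi/2$. It follows that $s_1<\bar s$ and $\rho(s_1)=\min(\rho_1,d)\asymp1/\mu$.

On $[0,s_1)$ we also have $-\rho'\ge\delta/L$ and $\rho\ge\max(d-s,\rho_1)$. Splitting the integral at $d/2$ gives

$$\Omega(s_1)\le C\alpha_0(\mu^{-1}+e^{-c\mu})\to0.$$

*Step 2:* By (6),

$$\mu p(s_1)\le\mu y^*e^{2-\mu g_-d}\le Cy^*/\mu\to0.$$

On $[s_1,\bar s]$, $p$ decreases by a factor of at most $e^{2g_+/g_-}$, and $q'=-1+o(1)$. Hence $\bar s\le s_1+(1+o(1))\rho(s_1)\le d+o(1)<L$. Therefore $q(\bar s)=0$ and $p(\bar s)=\bar\rho$, and on this interval

$$p\asymp\bar\rho,\qquad q=(1+o(1))(\bar s-s).\tag{A-2}$$

With Step 1 and $\bar s\ge d-\bar\rho$, this proves (a) and (b). On the same interval, $\omega=p/\rho^2\le C\bar\rho/(\bar\rho+\bar s-s)^2$ and $\mu\sin\alpha=\mu\rho\omega\le C\omega$. This proves (c).

*Step 3:* The interval $[0,s_1]$ contributes $O(\log(2+\mu))$ to $\Lambda$. By (A-2), the rest contributes $(1+o(1))\log(1/(\mu\bar\rho))$, which tends to infinity. Since $|g\cot\alpha-k|\le C\sin\alpha$, part (c) gives

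$$\log\frac{y^*}{\bar\rho}=\mu\int_0^{\bar s}g\cot\alpha=\mu\int_0^{\bar s}k+O(1).$$

These facts prove (d). ∎

In particular, $\bar s<L$ and $\bar\kappa\bar\rho\to0$, so $\mathcal S$ is defined.

### B. Static response

Let $\mathbb 1_+$ be the indicator of $(\bar s,L]$. For $\phi=\mathcal Sw$, write

$$\mathcal Sw=\mathcal Pw+\mathcal S_0w-\ell(w)\mathbb 1_+,\tag{A-3}$$

where

$$\mathcal Pw=\phi\,\mathbb 1_{[0,\bar s)},\qquad\mathcal S_0w=\mathbb 1_+\int_{\bar s}^sw,\qquad\ell(w)=-\phi(\bar s+).$$

Define a positive measure on $[0,\bar s]$ by

$$\nu(w)=k(\bar s)\,\mu^2\int_0^{\bar s}e^{-\mu\int_\sigma^{\bar s}k}\,\rho(\sigma)\,w(\sigma)\,d\sigma .$$

**Lemma 2.** *Uniformly for $\|w\|_\infty\le1$,*

$$\|\mathcal Pw\|_{L^1}\le\frac{C\log(2+\mu)}\mu,\qquad\ell(w)=\frac\Lambda\mu\big(\nu(w)+o(1)\big).$$

*The mass of $\nu$ is $\asymp1$. If $\mu\to\infty$, then $\nu(w)=w(\bar s)/k(d)+o(1)$ uniformly on bounded equicontinuous sets.*

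*Proof. Step 1 (the measure):* The mass bounds follow from Lemma 1(a). If $\mu\to\infty$, substitute $x=\mu(\bar s-\sigma)$. By Lemma 1(a,b), $\mu\rho\to x$ for each $x>0$, and $\mu\rho\le1+x$. Dominated convergence applies, and $k\int_0^\infty xe^{-kx}dx=1/k$.

*Step 2 (bounds on $X$ and $Y$):* Put $\hat\rho=\rho+1/\mu$. For $\sigma\le s$,

$$\hat\rho(\sigma)\le\hat\rho(s)\big(1+\mu(s-\sigma)\big).\tag{A-4}$$

By (3) and (7), $X'=-\mu g_\alpha X-\omega Y-\rho w$. Since $|g_\alpha-k|\le C\sin\alpha$, Lemma 1(c) gives $\exp(-\mu\int_\sigma^sg_\alpha)\le Ce^{-\mu g_-(s-\sigma)}$.

Let $W=\mu|X|/\hat\rho+\mu^2|Y|$. Variation of constants, (A-4) and $Y'=\omega X$ give

$$W(s)\le C+C\int_0^s(\omega+\mu\sin\alpha)\,W .$$

By Gronwall's inequality and Lemma 1(c),

$$|X|\le C\hat\rho/\mu,\qquad|Y|\le C/\mu^2.\tag{A-5}$$

Let $X_0'=-\mu kX_0-\rho w$ with $X_0(0)=0$. Then $\nu(w)=-k(\bar s)\mu^2X_0(\bar s)$ and $|X_0'|\le C\hat\rho$. By (A-5),

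$$|(X-X_0)'+\mu k(X-X_0)|\le C(\hat\rho\sin\alpha+\omega/\mu^2)\le C\omega\hat\rho^2.$$

Another use of (A-4) yields

$$|X-X_0|\le C\hat\rho^2\,\Omega.\tag{A-6}$$

*Step 3 (the angle):* Equations (3) and (7) give the identity

$$\Big(\phi+\frac X{\hat\rho}\Big)'=\frac{g_\alpha X}{\rho\hat\rho}+\frac w{\mu\hat\rho}+\frac{X\cos\alpha}{\hat\rho^2}-\frac{\omega Y}{\hat\rho}.$$

By (A-5) and Lemma 1, the last three terms have $L^1$ norm $O(\mu^{-1}\log(2+\mu))$. Both $X/\hat\rho$ and the jump in (7) are $O(1/\mu)$. The first term is $O(1/(\mu\rho))$, so its primitive has $L^1$ norm at most $C\mu^{-1}\int_0^{\bar s}(\bar s-s)/\rho\le C/\mu$. This proves the bound on $\mathcal P$. It also gives

$$\ell(w)=-\frac1\mu\int_0^{\bar s}\frac{\mu g_\alpha X}{\hat\rho}\,\frac{ds}\rho+O\Big(\frac{\log(2+\mu)}\mu\Big).$$

The factor $\mu g_\alpha X/\hat\rho$ is bounded. Consider the zone

$$\Lambda\bar\rho\le\bar s-s\le1/(\Lambda\mu).$$

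Its complement has $ds/\rho$-measure $O(\log\Lambda+\log(2+\mu))=o(\Lambda)$. Inside the zone, Lemma 1 gives, uniformly,

$$\mu\hat\rho=1+o(1),\qquad g_\alpha=k(\bar s)+o(1),\qquad\Omega=o(1).$$

By (A-6) and the bound on $X_0'$, also $X=X_0(\bar s)+o(\mu^{-2})$ there. So the bounded factor equals $-\nu(w)+o(1)$ in the zone. The formula for $\ell$ follows. ∎

### C. Proof of Proposition 4.1

For a fixed target, Lemma 1(d) shows that $\Lambda/\mu$ and $\mu^{-1}\log(1/\bar\rho)$ both tend to $\int_0^dk$. Apply Lemma 2 to $(\mathcal Sw)(\bar s+)=-\ell(w)$. ∎

## Appendix II. Proofs of Propositions 4.2 and 4.3

We first show that, far enough along any sequence (A-1), the equilibrium is divergent for all material parameters at once.

*Step 1 (a scalar equation):* Let $\beta$ range over $[0,\infty)^2$, with $|\beta|=\beta_1+\beta_2$. The operator $\mathcal N_\beta$ maps $L^1$ to Lipschitz functions with norm at most $C|\beta|$. Whenever the inverse exists on $C[0,L]$, set

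$$v_\beta=\big(1+\mathcal N_\beta(\mathcal P+\mathcal S_0)\big)^{-1}\mathcal N_\beta\mathbb 1_+,\qquad\Psi(\beta)=\ell(v_\beta).$$

By (A-3), if $\Psi(\beta)=1$, then $v_\beta$ is a nonzero solution of (8). Also $\Psi(0)=0$.

It suffices to find $R>0$ such that the inverse exists for $|\beta|\le R$ and $\Psi>1$ on $|\beta|=R$. Indeed, for any material parameters, $|\beta(\lambda)|$ increases continuously from $0$ to $\infty$. The intermediate value theorem then gives an eigenvalue $\lambda>0$.

*Step 2 (bounded gain):* Here $y^*\to0$. Lemma 1(a,b) gives $\int_0^{\bar s}\kappa\to0$, so $\mathbf b(s)\cdot\mathbf b(\bar s)\ge0$ for all $s$. For $\phi=\mathbb 1_+$ the displacement is $(s-\bar s)_+\mathbf b(\bar s)$. Hence

$$\mathcal N_\beta\mathbb 1_+\ge\frac1I\int_{\bar s}^Lz_1\ge c|\beta|\quad\text{on }[0,\bar s].$$

The operators $\mathcal P+\mathcal S_0:C[0,L]\to L^1$ are uniformly bounded. For a small fixed $R$, the Neumann series gives the inverse and $v_\beta=\mathcal N_\beta\mathbb 1_++O(|\beta|^2)$. So $v_\beta\ge cR/2$ on $[0,\bar s]$ when $|\beta|=R$. Since $\Lambda/\mu\to\infty$, Lemma 2 gives $\Psi\to\infty$ uniformly on $|\beta|=R$.

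*Step 3 (large gain):* The tail is straight. For $\phi=\mathcal S_0w$, Fubini's theorem gives

$$\int_{\bar s}^LIw\,\mathcal N_\beta\phi=\int_{\bar s}^L\Big[z_1\phi^2+z_0\Big(\int_{\bar s}^s\phi\Big)^2\Big]\ge0 .$$

Thus $w+\mathcal N_\beta\mathcal S_0w=f$ implies $\|w\|_{L^2(\bar s,L)}\le C\|f\|_\infty$, and then $\|w\|_\infty\le C(1+|\beta|)\|f\|_\infty$. Since $\mathcal N_\beta\mathcal S_0$ is compact, $1+\mathcal N_\beta\mathcal S_0$ is invertible with this bound.

Fix any $R$. By Lemma 2, $\|\mathcal P\|\to0$. So $v_\beta$ exists for $|\beta|\le R$, and it differs uniformly by $o(1)$ from

$$v_\beta^0=(1+\mathcal N_\beta\mathcal S_0)^{-1}\mathcal N_\beta\mathbb 1_+ .$$

Put $\psi=\mathbb 1_+-\mathcal S_0v^0_\beta$. Then $v_\beta^0=\mathcal N_\beta\psi$, so the functions $v^0_\beta$ are uniformly Lipschitz.

On the tail, $\psi(\bar s+)=1$ and $-\psi'=\mathcal N_\beta\psi$. This is the integrated Euler–Lagrange equation of the convex problem (10), with $\bar s$ in place of $d$. Integration by parts shows that the minimum is $-I(\bar s)\psi'(\bar s+)$. Hence $v_\beta^0(\bar s)=Z(\beta,\bar s)$.

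The function $Z$ is continuous. Lemma 2 therefore gives, uniformly for $|\beta|\le R$,

$$\Psi(\beta)=\frac\Lambda\mu\Big(\frac{Z(\beta,d)}{k(d)}+o(1)\Big).$$

By Lemma 1(d), $\Lambda/\mu\ge c$. Since $z_1\ge c|\beta|$ and $L-d\ge\delta$, comparison with $\int(\psi'^2+|\beta|\psi^2)$ gives

$$Z(\beta,d)\ge c\sqrt{|\beta|}\,\tanh\big(\delta\sqrt{|\beta|}\big).$$

A large fixed $R$ thus meets the requirement of Step 1.

*Step 4 (Proposition 4.2):* Suppose (i) fails. There is then a sequence of non-divergent equilibria with $\mu\ge\mu_0$ and $\bar\rho\to0$. By (6), $\bar\rho\ge y^*e^{-\mu g_+L}$. If $y^*/\mu$ stayed away from zero along a subsequence, then $\mu$ would be bounded above and $y^*$ bounded below, contradicting $\bar\rho\to0$. So (A-1) holds, which contradicts Steps 1–3.

A failure of either statement in (iii) gives a non-divergent sequence satisfying (A-1) directly.

For (ii), fix $\mu_0$. Use (i) when $\mu\ge\mu_0$ and (6) when $\mu<\mu_0$. This gives $c_0=\min(\epsilon_0/L,\ e^{-\mu_0g_+L})$. ∎

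*Step 5 (Proposition 4.3):* For a fixed target, Step 3 shows that $\Psi(\beta(\lambda))$ converges locally uniformly to $Z(\beta(\lambda),d)\,k(d)^{-1}\int_0^dk$. This limit increases continuously and strictly from $0$ to $\infty$. For large $\mu$, the function $\Psi-1$ therefore changes sign in any given neighborhood of the point where the limit equals one. ∎

## Appendix III. Proof of Proposition 4.4

We seek a solution as a power series in $z=e^{\lambda t}$, following the idea of the parameterization method [11]. Only the real frequencies $\lambda,2\lambda,\dots$ occur. At these frequencies the linear problem is elliptic, which prevents a loss of derivatives at the free boundary. Constants here may depend on the equilibrium.

*Step 1 (fixing the interface):* Let $s_0$ be the closest point of the equilibrium $\theta^*$, and let $\chi(\sigma)=\sigma(L-\sigma)/(s_0(L-s_0))$. Write

$$\bar s(t)=s_0+\tau(z),\qquad s=\sigma+\tau(z)\chi(\sigma),\qquad\theta(s,t)=\theta^*(\sigma)+\Theta(\sigma,z).$$

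Then $\partial_s=(1+\tau\chi')^{-1}\partial_\sigma$ and $\partial_t=\lambda z\partial_z-\lambda z\tau_z\chi\,\partial_s$.

Let $\mathcal X^i$ consist of real series $\sum_{j\ge0}f_j(\sigma)z^j$, with each $f_j$ of class $C^i$ on $[0,s_0]$ and on $[s_0,L]$, and with finite norm

$$\sum_{j\ge0}\ \sum_{l\le i}(1+j)^{i-l}\|f_j^{(l)}\|_\infty .$$

Let $\mathcal Y^i$ be the subspace with constant coefficients. Multiplication and integration in $\sigma$ are bounded on $\mathcal X^i$. The operators $\partial_\sigma$ and $z\partial_z$ map $\mathcal X^i$ to $\mathcal X^{i-1}$, and traces map $\mathcal X^i$ to $\mathcal Y^i$.

The unknown is $U=(\Theta,\tau)\in\mathcal X^2\times\mathcal Y^2$, with $\Theta$ continuous and zero at the base. With $[\cdot]$ denoting the jump at $\bar s(t)$, impose:

1. the second equation of (1) on each side, with $\mathbf n=-\int_s^L(\varrho A\mathbf r_{tt}+\zeta\mathbf r_t)$;
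2. $\theta_s(L)=0$;
3. $[m]=\varrho I\,\dot{\bar s}^{\,2}[\theta_s]$;
4. $\alpha(\bar s)=\pi/2$.

Since $[\theta_t]=-\dot{\bar s}[\theta_s]$, condition 3 is the jump condition for a weak solution. The force equation needs none, because $\mathbf r_t$ is continuous.

The residuals define a map $\mathcal F$ into $\mathcal X^0\times\mathcal Y^1\times\mathcal Y^1\times\mathcal Y^2$, with $\mathcal F(0)=0$. It is built from the operations above and from analytic functions, since $\rho>0$ and $\theta^*$ is analytic on each closed subinterval. Hence $\mathcal F$ is analytic near $0$.

The derivative $D\mathcal F(0)$ acts on the coefficient of $z^j$ by an operator $\mathcal L(j\lambda)$. Use the variable $\phi=\Theta-\tau\chi\theta^{*\prime}$, which is the variation at fixed $s$. The domain conditions become $\phi(0)=0$ and $[\phi]=\bar\kappa\tau$. Condition 3 linearizes to $[w]=0$. Thus $\mathcal L(\eta)(\phi,\tau)=0$ is exactly (7)–(8) at frequency $\eta$.

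Each $\mathcal L(\eta)$ is Fredholm of index zero. Up to compact terms, it consists of two second-order equations, one scalar unknown and five scalar conditions.

*Step 2 (a uniform estimate):* Write $\mathcal L(\eta)(\phi,\tau)=(f,e_2,e_3,e_4)$. We claim that for large real $\eta$, in supremum norms,

$$\eta^2(\|\phi\|+|\tau|)+\eta\|\phi'\|+\|\phi''\|\le C\big(\|f\|+\eta|e_2|+\eta|e_3|+\eta^2|e_4|\big).$$

Otherwise there is a sequence $\eta\to\infty$ along which the left side equals one and the bracket on the right tends to zero. The interior equation gives

$$\eta^2\Big(\varrho I\phi+\mathbf b\cdot\int_s^L\varrho A\boldsymbol\xi\Big)-EI\phi''=o(1).$$

Let $v$ be a weak-$*$ limit of $\eta^2\phi$. On each side, $\phi''\to0$ in distributions. Passing to the limit and pairing with $v$ gives

$$\int\varrho Iv^2+\int\varrho A\Big|\int_0^sv\,\mathbf b\Big|^2=0.$$

So $v=0$, and $\eta^2\boldsymbol\xi\to0$ uniformly.

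Put $\gamma=\eta\sqrt{\varrho/E}$. Since $\tilde\alpha=-\phi+O(|\boldsymbol\xi|)$, the equations reduce to

$$
\begin{gathered}
\phi''-\gamma^2\phi=o(1),\qquad\phi(0)=0,\qquad\phi'(L)=o(\eta^{-1}),\qquad[\phi']=o(\eta^{-1}),\\
(1-\bar\kappa\bar\rho)\,\phi(s_0+)-\phi(s_0-)=o(\eta^{-2}).
\end{gathered}
$$

Convolution with $-e^{-\gamma|s|}/(2\gamma)$ gives a particular solution whose weighted norm tends to zero. The rest of $\eta^2\phi$ is a sum of four exponentials decaying away from $0$, $s_0-$, $s_0+$ and $L$. Their coefficients $a_0,a_-,a_+,a_L$ are bounded. The boundary conditions give

$$a_0\to0,\qquad a_L\to0,\qquad a_++a_-\to0,\qquad(1-\bar\kappa\bar\rho)a_+-a_-\to0.$$

All four coefficients tend to zero, and so does $\eta^2\tau=\eta^2[\phi]/\bar\kappa$. This contradicts the normalization.

*Step 3 (the solution):* By Step 2, the positive eigenvalues are bounded above. Replace $\lambda$ by its largest integer multiple that is an eigenvalue. Then $\mathcal L(j\lambda)$ is invertible for all $j\ge2$. By Step 2, $D\mathcal F(0)$ is an isomorphism between the subspaces of series that start at $z^2$.

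Take $0\ne U_1\in\ker\mathcal L(\lambda)$. If $V$ starts at $z^2$, then so does $\mathcal F(\varepsilon zU_1+V)$. For small $\varepsilon\ne0$, the implicit function theorem gives a zero with $V=O(\varepsilon^2)$. This solution is nonconstant and is defined for $0<z\le1$. It tends to the equilibrium in $H^1\times L^2$ as $z\to0$.

Finally, $(\rho^2)_s=-2q$. Near the interface, $q_s$ is close to $-1+\bar\kappa\bar\rho$ or to $-1$, and so is negative. Elsewhere $q$ keeps its equilibrium sign. Hence $\bar s(t)$ is the unique closest point, and the solution obeys (4). ∎

## Appendix IV. Proof of Proposition 5.1

*Step 1 (equilibrium):* Every configuration has $\rho\ge d-s>0$ on $[0,h]$. The initial value problem $EI\theta'=F\alpha$ therefore has a unique solution. By (2), $|\alpha|'\le\big((d-s)^{-1}-F/(EI)\big)|\alpha|$. So

$$|\alpha(s)|\le\frac{\pi d}{d-s}\exp\Big(-\int_0^s\frac F{EI}\Big),\qquad s\le h .$$

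As $\mu\to\infty$, this gives $h+\rho(h)=d+\int_0^h(1-\cos\alpha)\to d<L$. For large $\mu$, the straight part of the arm thus contains the foot of the perpendicular from the target. The miss distance is at most $\rho(h)|\alpha(h)|=O(e^{-c\mu})$.

*Step 2 (monotonicity):* At any configuration, (3) gives $(X^2+Y^2)'=-2\rho^2\tilde\alpha\,\phi'$. The ratio $(h-s)/\rho$ is nonincreasing on $[0,h]$, because its derivative is $((h-s)\cos\alpha-\rho)/\rho^2\le0$. Hence $F/\rho^2$ is nonincreasing and vanishes at $h$. Integration by parts gives

$$-\int_0^hF\,\tilde\alpha\,\phi'=-\frac12\int_0^h\Big(\frac F{\rho^2}\Big)'(X^2+Y^2)\ \ge\ 0.\tag{A-7}$$

Integrating (A-7) along the segment from $\theta^*$ to $\theta$ gives $\mathcal M\ge0$. Applying it to the variation $\theta_t$ gives $-\int F\alpha_t\theta_{ts}\ge0$.

*Step 3 (decay):* We use the standard device of adding a cross term to the energy [12]. Write $J\psi=\int_0^s\psi\,\mathbf b$, with the current normal $\mathbf b$, so that $J\theta_t=\mathbf r_t$. For $\psi(0)=0$, (1) implies

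$$\int\Big[(\varrho A\mathbf r_{tt}+\zeta\mathbf r_t-\mathbf f^{\rm drag})\cdot J\psi+(\varrho I\theta_{tt}+\zeta\theta_t)\psi+m\psi_s\Big]=0 .$$

Take $\psi=\theta_t+\phi/T$, where $\phi=\theta-\theta^*$. Since $m=EI\phi_s-F(\alpha-\alpha^*+T\alpha_t)$,

$$\int m\psi_s=\dot{\mathcal U}+\dot{\mathcal M}+\frac{2\mathcal U+\mathcal M}T-T\int F\alpha_t\theta_{ts}.$$

The last term, including its sign, is nonnegative by Step 2. Define

$$\mathcal C=\int(\varrho A\,\mathbf r_t\cdot J\phi+\varrho I\theta_t\phi),\qquad\mathcal V=\mathcal E+\frac{\mathcal C}T,\qquad\mathcal D=\int(|\mathbf r_t|^2+\theta_t^2).$$

From here on, constants depend only on the arm and $C_d$. We have $\mathcal K\asymp\mathcal D$ and $\|\phi\|_\infty\le C\sqrt{\mathcal U}$. Also $\partial_tJ\phi=\mathbf r_t-\int_0^s\phi\,\theta_t\,\mathbf a$. These facts and the two properties of the drag give

$$
\begin{aligned}
\dot{\mathcal V}&\le-\zeta\mathcal D-\frac{2\mathcal U+\mathcal M}T+\frac CT\Big((1+\sqrt{\mathcal U})\,\mathcal D+\sqrt{\mathcal U\mathcal D}\Big)\\
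&\le-\Big(\zeta-\frac{C'(1+\sqrt{\mathcal E})}T\Big)\mathcal D-\frac{\mathcal E}T .
\end{aligned}
$$

Since $|\mathcal C|\le C\mathcal E$, a large $C_0$ ensures $\frac12\mathcal E\le\mathcal V\le\frac32\mathcal E$. It also makes the last bracket nonnegative as long as $\mathcal E\le3\mathcal E(0)+1$.

During that time, $\dot{\mathcal V}\le-2\mathcal V/(3T)$, so $\mathcal E(t)\le3\mathcal E(0)e^{-2t/(3T)}$. The threshold $3\mathcal E(0)+1$ is therefore never reached, and the estimate holds on the whole interval of existence. ∎
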